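# Extendibility and Negative Covariance in Trained MLPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hidden weight matrices of a trained MLP are row and column exchangeable, which suggests describing them by Aldous' representation theorem. That theorem concerns infinite arrays. We ask how large a corner of a trained $n\times n$ matrix can pass for a corner of an infinite exchangeable array. Exchangeability alone guarantees size $o(\sqrt n)$ and no more. For networks of any depth trained by a fixed number of moderate backpropagation steps, we show that size $o(n^{2/3})$ is attained. At size of order $n^{2/3}$ we find the exact limiting total variation distance to the set of all infinite arrays. It is positive precisely when weights that share a neuron are negatively correlated at order $1/n$. In wide ReLU autoencoders, a small step of gradient descent creates this correlation and a step of gradient ascent does not.

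## 1 Introduction

The probabilistic theory of neural networks is most complete at initialization, where the weights are independent. Training destroys independence, and one would like a class of distributions that survives it and is still easy to compute with.

Tsuchida et al. (2018) proposed such a class. They proved that hidden weight matrices stay row and column exchangeable during training, and computed layer-wise kernels from the representation theorems of de Finetti and Aldous. The same symmetry has since been used to build priors (Tsuchida et al., 2019). The representation theorems, however, require an *infinite* array, and a trained network of width $n$ is not a subnetwork of a wider trained network.

Existing results leave this gap open. The argument of Diaconis and Freedman (1980) justifies the representation for corners of size $o(\sqrt n)$. The same scale governs Gaussian approximation of a Haar orthogonal matrix (Jiang, 2006). Han and Niles-Weed (2024) show that noise improves finite de Finetti bounds, but treat sequences rather than arrays. Infinite-width theories describe a fixed number of steps of SGD or Adam (Yang and Hu, 2021; Yang and Littwin, 2023), but give limits of averages over neurons rather than the joint law of a growing block of weights.

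We ask how much of a trained weight matrix extends to an infinite exchangeable array. The critical size turns out to be $n^{2/3}$. Suppose that two weights in a row have correlation $\rho_1/n$, and two in a column have correlation $\rho_2/n$. If $k^3/n^2\to\lambda$, the distance from the $k\times k$ corner to the set of all infinite arrays tends to
$$2\Phi\Big(\sqrt{\tfrac{\lambda}{8}\big((\rho_1)_-^2+(\rho_2)_-^2\big)}\Big)-1$$
(Theorem 7). The depth, activation, data and optimizer enter only through these two numbers. We then show that $\rho_1<0$ for SGD with small steps in wide ReLU autoencoders, so the exponent $2/3$ is sharp.

## 2 Background

### 2.1 Notation

An MLP with $L\ge3$ layers maps $h^{(0)}=\mathbf x$ to $f=z^{(L)}$ through $z^{(l)}=W^{(l)}h^{(l-1)}$ and $h^{(l)}=\sigma(z^{(l)})$, where $\sigma(z)=\max(0,z)$. We write $\delta^{(l)}$ for the gradient of the loss in $z^{(l)}$, with $\sigma'(0)=0$. The gradient in $W^{(l)}$ is then $\delta^{(l)}h^{(l-1)\top}$. A pre-subscript gives the training iteration. Initial weights are independent centered Gaussians with variance $2/\text{fan-in}$, independent of the data.

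Fix a layer $2\le l\le L-1$ of size $n\times n$, $n\ge2$, and drop its superscript. Put
$$G=\sqrt{n/2}\;{}_0W,\qquad X=\sqrt{n/2}\;{}_tW,\qquad \Delta=X-G,$$
so that $G$ has standard Gaussian entries.

The vector of ones is $\mathbf 1$, and $H$ is the orthogonal projection onto $\mathbf 1^\perp$, in any dimension. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_\infty$ is the largest absolute entry. We write $s_\pm=\max(\pm s,0)$, coordinatewise for vectors, and $\Phi$ for the standard normal distribution function.

### 2.2 Exchangeability and extendibility

A random matrix is *row and column exchangeable* (RCE) if separately permuting its rows and columns preserves its law. Theorem 5 of Tsuchida et al. (2018) states that $X$ is RCE whenever the update rule commutes with relabeling of the hidden neurons, as SGD and Adam do.

**Theorem 1** (Aldous, 1981). *An infinite array is RCE if and only if it has the law of $\big(\varphi(A,B_j,C_i,D_{ji})\big)_{ji}$ for a measurable $\varphi$ and independent uniform variables $A,B_j,C_i,D_{ji}$.*

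Let $\mathcal Q_k$ be the set of laws of $k\times k$ corners of infinite RCE arrays. Our object of study is
$$d_n(k)=\inf_{Q\in\mathcal Q_k}d_{\rm TV}\big(\mathrm{Law}\,(X_{ji})_{j,i\le k},\,Q\big),$$
which is nondecreasing in $k$. Sampling the rows and columns of $X$ with replacement produces an infinite RCE array. Bounding the chance of a repeated index gives $d_n(k)\le k(k-1)/n$.

Symmetry cannot improve this scale, even for arbitrarily small updates. Round $G$ to the grid $\epsilon\mathbb Z$, and add to each row $\epsilon/(n+1)$ times the rank of its original sum among all row sums. This rule commutes with relabeling. The first column of a corner now encodes $k$ distinct labels from $\{1,\dots,n\}$. Conditionally IID labels are distinct with probability at most $e^{-k(k-1)/2n}$, so $d_n(k)\to1$ when $k\gg\sqrt n$. Any better result must use how networks are trained.

### 2.3 Gaussian matrices observed through products

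Let $\omega$ be independent of $G$. A *query* is a vector $w$ computed from $\omega$ and earlier answers. Its answer is $Gw$ for a right query and $G^\top w$ for a left query. The *transcript* consists of $\omega$ and the answers so far. Let $V$ and $U$ project onto the spans of the right and left queries. We use the conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011) in the following form.

**Proposition 2.** *After $m$ queries, $G-(\mathrm{Id}-U)G(\mathrm{Id}-V)$ is a sum of at most $m$ terms $gv^\top$ or $ug^\top$, each determined by the transcript.*

1. *The vectors $v$ and $u$ are the Gram–Schmidt orthonormalizations of the right and left queries.*
2. *Given the transcript before its query, each innovation $g$ is $\mathcal N(0,\mathrm{Id}-U)$ for a right query and $\mathcal N(0,\mathrm{Id}-V)$ for a left query, with $U,V$ taken at that time.*
3. *Given the full transcript, $(\mathrm{Id}-U)G(\mathrm{Id}-V)$ has the law it would have with $G$ replaced by an independent copy.*

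This follows by induction. A right query with new direction $v$ reveals exactly $g=(\mathrm{Id}-U)Gv$. It splits the unrevealed term into the conditionally independent parts $gv^\top$ and $(\mathrm{Id}-U)G(\mathrm{Id}-V-vv^\top)$. Left queries are symmetric.

## 3 Negative Covariance in MLPs

Every square-integrable infinite RCE array has $\mathbb E[W_{11}W_{12}]\ge0$, and the kernel bounds of Tsuchida et al. (2018) contain the square root of this quantity. We first check its sign after a gradient step on the loss $\frac12\|f-\mathbf y\|^2$.

Fix one example, and let $W$, $h=h^{(l-1)}$ and $\delta=\delta^{(l)}$ take their initial values. If $h=0$ the gradient vanishes, so suppose $h\ne0$. The identity $\sigma'(z)z=\sigma(z)$ shows that $\langle\delta^{(l)},z^{(l)}\rangle$ is the same in all layers. Hence $\langle\delta,Wh\rangle=\langle f,f-\mathbf y\rangle$. Let $h^\perp$ be the component of $\mathbf 1$ orthogonal to $h$. Since $h\ge0$,
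$$\langle\delta,W\mathbf 1\rangle=\frac{\|h\|_1}{\|h\|^2}\langle f,f-\mathbf y\rangle+\langle\delta,Wh^\perp\rangle.\tag{1}$$
Given $Wh$ and the other layers, the last term is a centered Gaussian of variance at most $2\|\delta\|^2$.

By exchangeability, $n^2(n-1)\mathbb E[W_{11}W_{12}]=\mathbb E\big[\|W\mathbf 1\|^2-\|W\|_F^2\big]$ at every iteration. Substitute $W-\alpha\sum\delta h^\top$, use (1), and note that $f$ is centered given the earlier layers. This gives the following.

**Observation 3.** *After one step of size $\alpha$ on any batch,*
$$n^2(n-1)\,\mathbb E[{}_1W_{11}\,{}_1W_{12}]=-2\alpha\sum_{\rm batch}\mathbb E\Big[\Big(\frac{\|h\|_1^2}{\|h\|^2}-1\Big)\|f\|^2\Big]+O(\alpha^2),$$
*where the integrand is zero when $h=0$. If some input is nonzero, this is negative for all sufficiently small $\alpha>0$.*

Thus even two weights can fail to extend exactly. We now determine when the failure becomes statistically visible.

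## 4 Extendibility of Trained MLPs

### 4.1 The law of a corner

Backpropagation uses ${}_0W$ only through products. Take $\omega$ to be the data and the other initial weights. Since ${}_\tau Wh={}_0Wh+({}_\tau W-{}_0W)h$, each example costs one right query and one left query. Any update computed from past gradients is a function of the transcript.

**Hypothesis 4.** *The matrix $X$ is RCE, and $\Delta$ is a function of a transcript of $m$ queries, with $m$ fixed. As $n\to\infty$,*
$$\|{}_tW-{}_0W\|_F=O_P(1),\qquad\|{}_tW-{}_0W\|_\infty=o_P(n^{-5/6}).$$

This permits updates of operator norm comparable to that of ${}_0W$. We verify it for common optimizers in §5.

Let $\mu$ be the mean entry of $X$, and define
$$r=\frac{HX\mathbf 1}{\sqrt n},\quad c=\frac{HX^\top\mathbf 1}{\sqrt n},\quad \rho_1=\frac{\|r\|^2}{n}-1,\quad\rho_2=\frac{\|c\|^2}{n}-1.$$
Expanding the squares shows that the empirical correlation of two entries in a row is $(\rho_1+o_P(1))/n$. The same holds for columns with $\rho_2$.

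Put the queries $G\mathbf 1$ and $G^\top\mathbf 1$ before all the others. They reveal $G-HGH$, and Proposition 2 gives
$$X=\mu\mathbf 1\mathbf 1^\top+F+N+(\mathrm{Id}-U)G(\mathrm{Id}-V),\qquad F=\frac{r\mathbf 1^\top+\mathbf 1c^\top}{\sqrt n}+H\Delta H.\tag{2}$$
Here $N$ is a sum of at most $m$ terms $gv^\top$ or $ug^\top$, all of whose factors are orthogonal to $\mathbf 1$.

The matrix $G-HGH$ has Frobenius norm $O_P(\sqrt n)$ and largest entry $O_P(\sqrt{\log n/n})$. Hypothesis 4 therefore gives $\mu=o_P(1)$, $\|F\|_F^2=O_P(n)$, and a sequence $\epsilon_n\to0$ such that $\|F\|_\infty\le\epsilon_nn^{-1/3}$ with probability tending to one. Call a transcript *$K$-regular* if
$$\|F\|_F^2\le Kn,\qquad\|F\|_\infty\le\epsilon_nn^{-1/3},\qquad\frac1n\sum_ie^{g_i^2/4}\le K\ \text{ for every innovation }g\text{ in }N.$$
The last average has expectation at most $\sqrt2$. The probability of regularity therefore tends to one as $n\to\infty$ and then $K\to\infty$. On regular transcripts, $-1\le\rho_1,\rho_2\le K$.

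By exchangeability, the corner has the law of $X[I,J]$, where $I,J$ are independent uniform injections of $\{1,\dots,k\}$ into $\{1,\dots,n\}$. Let $P$ be the law of $X[I,J]-\mu\mathbf 1\mathbf 1^\top$ given the transcript. Let $\gamma$ be the law of a standard Gaussian $k\times k$ matrix. For $x\in\mathbb R^{k\times k}$, define
$$T_1=\frac{\|Hx\mathbf 1\|^2/k-k}{\sqrt{2k}},\qquad T_2=\frac{\|Hx^\top\mathbf 1\|^2/k-k}{\sqrt{2k}},\qquad\Lambda_\theta=e^{\theta\cdot T-\|\theta\|^2/2}.$$
Adding a constant to $x$ does not change $T=(T_1,T_2)$. Under $\gamma$, its coordinates are independent copies of $(\chi^2_{k-1}-k)/\sqrt{2k}$. A second moment computation (Appendix A) shows that $T$ captures the whole difference between $P$ and $\gamma$.

**Proposition 5.** *Let $k^3/n^2\to\lambda\in(0,\infty)$ and $\theta=\sqrt{\lambda/2}\,(\rho_1,\rho_2)$. Uniformly over $K$-regular transcripts, $T-\theta$ converges under $P$ to a standard Gaussian vector, and*
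$$\big\|dP/d\gamma-\Lambda_\theta\big\|_{L^1(\gamma)}\to0.$$

### 4.2 A test against all infinite arrays

A negative mean for $T_1$ does not yet give a total variation bound. The competing array may depend on $k$ and have no moments. It might make $T_1$ usually negative and occasionally huge, or simply give it a large variance. Appendix B shows that such behavior is always exposed by other statistics of the corner.

**Proposition 6.** *There are sets $\mathcal G_k\subset\mathbb R^{k\times k}$ with $\inf_{|\mu|\le1}\gamma\{x:x+\mu\mathbf 1\mathbf 1^\top\in\mathcal G_k\}\to1$ and the following property. For every unit vector $w\in[0,\infty)^2$ and every $\tau>0$,*
$$\limsup_{k\to\infty}\ \sup_{Q\in\mathcal Q_k}Q\big(\mathcal G_k\cap\{w\cdot T\le-\tau\}\big)\le\Phi(-\tau).$$

### 4.3 The threshold

Let $k^3/n^2\to\lambda\in(0,\infty)$. For an upper bound on $d_n(k)$, use the infinite RCE array
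$$\mu+\sqrt{(\rho_1)_+/n}\;\xi_j+\sqrt{(\rho_2)_+/n}\;\xi'_i+\xi''_{ji},$$
where the $\xi$'s are standard Gaussians, independent of each other and of the transcript.

Given a regular transcript, the corner of this array minus $\mu$ is a centered Gaussian. Its variance is $1+k(\rho_1)_+/n$ on the $k-1$ row contrasts and $1+k(\rho_2)_+/n$ on the column contrasts. It is $1+o(1)$ on constant matrices and $1$ on the remaining directions. The log density with respect to $\gamma$ is therefore $\theta_+\cdot T-\|\theta_+\|^2/2+o_P(1)$. Since $\Lambda_{\theta_+}$ is uniformly integrable with mean tending to one, the density is $\Lambda_{\theta_+}+o(1)$ in $L^1(\gamma)$.

Up to $o(1)$, the quantity $\frac12\|\Lambda_\theta-\Lambda_{\theta_+}\|_1$ is the total variation distance between $\mathcal N(\theta,\mathrm{Id})$ and $\mathcal N(\theta_+,\mathrm{Id})$. Apply Proposition 5, average over transcripts and let $K\to\infty$ to obtain
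$$d_n(k)\le\mathbb E\big[2\Phi(\|\theta_-\|/2)-1\big]+o(1).\tag{3}$$
Since $\rho_1,\rho_2$ are tight, this bound is arbitrarily small for small $\lambda$. By monotonicity, $d_n(k)\to0$ whenever $k=o(n^{2/3})$.

For a lower bound, note that $\Lambda_\theta$ is bounded in $L^2(\gamma)$ on regular transcripts. Proposition 5 then shows that the trained corner lies in $\mathcal G_k$ with probability tending to one.

Suppose that $\theta$ converges in probability to a constant, also written $\theta$, with $\theta_-\ne0$. Take $w=\theta_-/\|\theta_-\|$ and $\tau=\|\theta_-\|/2$, so that $w\cdot\theta=-2\tau$. For the trained corner, the event in Proposition 6 has probability tending to $\Phi(\tau)$. Hence $\liminf d_n(k)\ge\Phi(\tau)-\Phi(-\tau)$, which matches (3).

Suppose instead only that $\min(\rho_1,\rho_2)\le-\eta<0$ with probability tending to one. The event $\mathcal G_k\cap\{\min(T_1,T_2)\le-\tau\}$, with $\tau=\eta\sqrt{\lambda/8}$, gives $\liminf d_n(k)\ge\Phi(\tau)-2\Phi(-\tau)$. This tends to one as $\lambda\to\infty$. Using monotonicity again, we have proved our main result.

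**Theorem 7.** *Assume Hypothesis 4.*

*(a) If $k=o(n^{2/3})$, then $d_n(k)\to0$.*

*(b) If $k^3/n^2\to\lambda\in(0,\infty)$ and $(\rho_1,\rho_2)$ converges in probability to constants $(\bar\rho_1,\bar\rho_2)$, then*
$$d_n(k)\to2\Phi\Big(\sqrt{\tfrac\lambda8\big((\bar\rho_1)_-^2+(\bar\rho_2)_-^2\big)}\Big)-1.$$

*(c) If $k/n^{2/3}\to\infty$ and $\mathbb P\big(\min(\rho_1,\rho_2)\le-\eta\big)\to1$ for some $\eta>0$, then $d_n(k)\to1$.*

## 5 Examples

### 5.1 Example 1: Adam and RMSProp

Fix the batch size, the number of steps and the decay rates, with $0<\beta_2<1$. The numerator of each update is a weighted sum of past gradients. The denominator is at least the square root of a positively weighted sum of their squares. By Cauchy–Schwarz, each weight moves by $O(\alpha)$, uniformly in the hyperparameter $\varepsilon>0$. Hypothesis 4 therefore holds for $\alpha=O(1/n)$, for all data and losses.

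### 5.2 Example 2: SGD with a wide output

Let all layers, including the input and output, have width $n$, as in the autoencoder experiments of Tsuchida et al. (2018). Run SGD with step $\alpha=a/n$ on the loss $\frac12\|f-\mathbf y\|^2$, summed over each batch. Use a fixed number of examples $(\mathbf x_s,\mathbf y_s)$, each once. Assume that their coordinates are uniformly bounded, and that each $\mathbf x_s$ is at distance at least a constant times $\sqrt n$ from the span of the earlier inputs. Appendix C proves the following.

**Proposition 8.** *Hypothesis 4 holds for every fixed $a\in\mathbb R$. For $|a|\le1$,*
$$\rho_1=-\frac{2a}{\pi n}\sum_s\|\mathbf x_s\|^2+O(|a|^{9/8})+o_P(1).\tag{4}$$
*For a single example with $\mathbf y=\mathbf x$ and $\|\mathbf x\|^2/n\to q$, and any fixed $a$, the correlations converge in probability to*
$$\bar\rho_1=-\frac{2aq}\pi+\frac{a^2q^2}{2\pi}\Big(4(L-l)+3-\frac4\pi\Big),\qquad\bar\rho_2=\frac{2a^2q^2}{\pi}\Big(1-\frac1\pi\Big).\tag{5}$$

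By (4), for small $a>0$ every layer $2\le l\le L-1$ has its threshold exactly at $n^{2/3}$. By (5), a single step gives a positive limit in Theorem 7(b) if and only if
$$0<aq<\frac{4}{4(L-l)+3-4/\pi}.$$
In particular, the limit is zero for every $\lambda$ after a step of gradient ascent.

## 6 Discussion and Conclusion

Backpropagation extends the range of Aldous' representation from $\sqrt n$ to $n^{2/3}$. Whether the representation fails at that scale is decided by the signs of the row and column covariances. Tsuchida et al. (2018) singled out the row covariance as the quantity controlling their kernel bounds, and remarked that their analysis applies equally to descent and ascent. Extendibility distinguishes the two. Our results concern the infinite-array model and do not contradict their kernel formula for inputs with zero sum.

Two limitations remain. We assume Gaussian initialization and a number of processed examples that is fixed as the width grows, so long training runs are not covered. Also, when both limiting covariances are nonnegative, we show that the threshold lies beyond every constant multiple of $n^{2/3}$ but do not locate it. We conjecture that statistics indexed by larger trees produce further thresholds in that case.

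## References

Aldous, D. J. (1981). Representations for partially exchangeable arrays of random variables. *J. Multivariate Anal.* 11.

Bayati, M., and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory* 57.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.

Diaconis, P., and Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.* 8.

Han, Y., and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. *Combin. Probab. Comput.* 4.

Jiang, T. (2006). How many entries of a typical orthogonal matrix can be approximated by independent normals? *Ann. Probab.* 34.

Joag-Dev, K., and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* 11.

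Mossel, E., O'Donnell, R., and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171.

Tsuchida, R., Roosta, F., and Gallagher, M. (2018). Exchangeability and kernel invariance in trained MLPs. arXiv:1810.08351.

Tsuchida, R., Roosta, F., and Gallagher, M. (2019). Richer priors for infinitely wide multi-layer perceptrons. arXiv:1911.12927.

Yang, G., and Hu, E. J. (2021). Tensor Programs IV: feature learning in infinite-width neural networks. *ICML*.

Yang, G., and Littwin, E. (2023). Tensor Programs IVb: adaptive optimization in the infinite-width limit. arXiv:2308.01814.

## Supplementary Material

### A The likelihood ratio of a corner

We prove Proposition 5. As in small subgraph conditioning (Janson, 1995), we show that a few statistics account for the entire second moment of the likelihood ratio.

It suffices to fix a sequence of $K$-regular transcripts along which $\rho_1,\rho_2$ converge. We use the same letters for their limits. Note that
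$$k^2/n\asymp\sqrt k\asymp n^{1/3},\qquad\|r\|_\infty,\|c\|_\infty=o(n^{1/6}),\qquad\|N\|_F^2=O(n).$$
Let $E$ be the $k\times k$ matrix with all entries $1/n$. If $w\perp\mathbf 1$, and the matrix $R$ has zero row and column sums, then $w[I]$ and $R[I,J]$ are centered with covariances
$$\frac{\|w\|^2}{n-1}(\mathrm{Id}-E),\qquad\frac{\|R\|_F^2}{(n-1)^2}(\mathrm{Id}-E)\otimes(\mathrm{Id}-E).\tag{6}$$

Write $U_I=U[I,I]$ and $V_J=V[J,J]$. By (2), $P$ is the average over $(I,J)$ of Gaussian laws with mean and covariance
$$M=(F+N)[I,J],\qquad\mathrm{Id}-S=(\mathrm{Id}-U_I)\otimes(\mathrm{Id}-V_J).$$

**Step 1: the law of $T$.** The matrix $F+N-r\mathbf 1^\top/\sqrt n$ has zero row sums. By (6), $M\mathbf 1/\sqrt k$ differs from $\sqrt{k/n}\,r[I]$ by a vector of expected squared norm $O(k/n)$. Chebyshev's inequality gives
$$\frac{\|M\mathbf 1\|^2}k,\ \frac{\|HM\mathbf 1\|^2}k=\frac{k^2}n\big(1+\rho_1+o_P(1)\big).\tag{7}$$

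Given $(I,J)$, the Gaussian vector $\zeta=(x-M)\mathbf 1/\sqrt k$ has covariance $(1-\beta)(\mathrm{Id}-U_I)$. Here $\beta=\mathbf 1^\top V_J\mathbf 1/k=k/n+O_P(1/n)$ by (6). The cross-covariance of $\zeta$ with its column analogue is $k^{-1}(\mathrm{Id}-U_I)\mathbf 1\mathbf 1^\top(\mathrm{Id}-V_J)$.

Project $\zeta$ off $\mathbf 1$ and the range of $U_I$, and treat the column vector likewise. This removes boundedly many dimensions and leaves independent isotropic Gaussians. Hence $\|H\zeta\|^2=\chi_k^2-k^2/n+o_P(\sqrt k)$, with an independent $\chi^2_k$ for the columns. The cross term $\langle HM\mathbf 1/\sqrt k,\zeta\rangle$ is $O_P(k^{1/4})$. Together with (7), this proves $T\Rightarrow\mathcal N(\theta,\mathrm{Id})$.

**Step 2: a truncated second moment.** For a constant $b$, let $\mathcal E$ be the event
$$\operatorname{tr}U_I+\operatorname{tr}V_J\le bk/n,\qquad\|F[I,J]\|_F^2+\|N[I,J]\|_F^2\le bk^2/n.$$
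Markov's inequality gives $\mathbb P(\mathcal E^c)=O(1/b)$. Let $\mathcal L$ be the average over $(I,J)$ of $1_{\mathcal E}$ times the density of $\mathcal N(M,\mathrm{Id}-S)$ with respect to $\gamma$. Then $\|dP/d\gamma-\mathcal L\|_1=O(1/b)$.

Let primes denote an independent copy of $(I,J)$. Completing the square shows that the $L^2(\gamma)$ inner product of two such densities is
$$\det(\mathrm{Id}-SS')^{-1/2}\exp\Big\{\langle M,(\mathrm{Id}-S'S)^{-1}M'\rangle-\tfrac12\langle M,S'(\mathrm{Id}-SS')^{-1}M\rangle-\tfrac12\langle M',S(\mathrm{Id}-S'S)^{-1}M'\rangle\Big\}.$$
On $\mathcal E$ we have $S\succeq0$, $\|S\|=O(k/n)$ and $\operatorname{tr}S+\|M\|_F^2=O(k^2/n)$. Since $k^4/n^3\to0$,
$$\mathbb E_\gamma\mathcal L^2=(1+o(1))\,\mathbb E\big[1_{\mathcal E\cap\mathcal E'}e^\Xi\big],$$
where
$$\Xi=\langle M,M'\rangle+\tfrac12\operatorname{tr}SS'-\tfrac12\langle M,S'M\rangle-\tfrac12\langle M',SM'\rangle.$$
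The last three terms are bounded on $\mathcal E\cap\mathcal E'$.

**Step 3: the limit of $\Xi$.** Put $S_0=E\otimes\mathrm{Id}+\mathrm{Id}\otimes E$. Then $S=S_0+S_1-U_I\otimes V_J$, where $S_1\succeq0$ and $\|\mathbb ES_1\|=O(1/n)$ by (6). Also $\|U_I\otimes V_J\|=O_P(k^2/n^2)$.

In $\Xi$, each of $S,S'$ is paired with an independent positive semidefinite operator of trace $O_P(k^2/n)$. Replacing them by $S_0$, one at a time, therefore costs $o_P(1)$. We have $\operatorname{tr}S_0^2\to2\lambda$, and (7) and its column analogue give
$$\langle M,S_0M\rangle=\frac{\|M\mathbf 1\|^2+\|M^\top\mathbf 1\|^2}{n}\to\lambda(2+\rho_1+\rho_2)$$
in probability.

By (6), the terms of $\langle M,M'\rangle$ containing $H\Delta H+N$ are $O_P(k/n)$. So are the terms pairing $r$ with $c$. Thus
$$\langle M,M'\rangle=\frac kn\big(\langle r[I],r[I']\rangle+\langle c[J],c[J']\rangle\big)+o_P(1).$$
Given the earlier indices, each $I_a$ is within $k/n$ of uniform in total variation. The summands $r_{I_a}r_{I'_a}/\sqrt k$ are uniformly $o(1)$. Their conditional means sum to $O(\sqrt k\,\|r\|_\infty^2k^2/n^2)=o(1)$, and their conditional variances sum to $(1+\rho_1)^2+o(1)$. The martingale central limit theorem applies, and the column sum is independent of this one. Hence $\Xi$ converges in law to a Gaussian $\Xi_\infty$ with
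$$\log\mathbb Ee^{\Xi_\infty}=\frac\lambda2\sum_{i=1}^2\big[(1+\rho_i)^2+1-2(1+\rho_i)\big]=\|\theta\|^2.$$

**Step 4: uniform integrability.** Write
$$\langle M,M'\rangle=\langle F[I,J],F[I',J']\rangle+\langle N[I,J],M'\rangle+\langle F[I,J],N[I',J']\rangle,$$
and split $N$ into its rank-one terms. By Hölder's inequality, it suffices to bound every fixed exponential moment of each resulting term on $\mathcal E\cap\mathcal E'$.

A typical rank-one term is $\langle g[I],\xi\rangle$ with $\xi=M'v[J]$. The vector $\xi$ is independent of $I$, and $\|\xi\|^2\le\|M'\|_F^2\operatorname{tr}V_J=O(1)$ on the event. A uniformly chosen coordinate of $g$ is centered and sub-Gaussian, with a constant depending only on $K$. Samples without replacement are negatively associated (Joag-Dev and Proschan, 1983). So for weights of one sign, the moment generating function is at most that for independent samples. Splitting a fixed $\xi$ by sign and using Cauchy–Schwarz gives $\mathbb E\exp\langle g[I],\xi\rangle\le\exp(C_K\|\xi\|^2)$. The other rank-one terms are handled in the same way.

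The first term is the average over cyclic shifts $s$ of the identically distributed sums $\sum_akF_{I_aJ_{a+s}}F_{I'_aJ'_{a+s}}$. By Jensen's inequality we may take $s=0$. Each summand has absolute value at most $k\|F\|_\infty^2=o(1)$. The entries of $F$ sum to zero, so the conditional mean of a summand given the earlier indices is $O(k\|F\|_\infty^2k^2/n^2)=o(1/k)$. Its conditional second moment is $O(k^2/n^2)=O(1/k)$. Each of the $k$ conditional exponential moments is therefore $1+O(1/k)$, as required.

**Step 5: conclusion.** Steps 2–4 give $\limsup\mathbb E_\gamma\mathcal L^2\le e^{\|\theta\|^2}$. The chi-square moment generating function gives $\mathbb E_\gamma\Lambda_\theta^2\to e^{\|\theta\|^2}$. Finally,
$$\mathbb E_\gamma[\mathcal L\Lambda_\theta]\ge\mathbb E_P\min(\Lambda_\theta,\sqrt b)-O(b^{-1/2}).$$
By Step 1, the right side tends to $e^{\|\theta\|^2}$ as $n\to\infty$ and then $b\to\infty$. In the same limit $\|\mathcal L-\Lambda_\theta\|_2\to0$, which proves the proposition. ∎

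### B A bound for all infinite arrays

We prove Proposition 6. For $a,b\le k/2$, let
$$\tilde x_{ab}=\tfrac12(x_{2a,2b}-x_{2a-1,2b}-x_{2a,2b-1}+x_{2a-1,2b-1}).$$
Let $\hat\kappa$ be the average of the four-cycles $\tilde x_{ab}\tilde x_{ab'}\tilde x_{a'b}\tilde x_{a'b'}$ over $a\ne a'$ and $b\ne b'$. Define $\mathcal G_k$ by four conditions:

- (G1) $\|x\|_\infty\le\log k$.
- (G2) $\hat\kappa\le k^{-3/2}$.
- (G3) Every row and column of $\tilde x$ has mean square at most $1+k^{-1/4}$.
- (G4) $\|HxH\|_F^2\ge k^2-k^{5/4}$.

Under $\gamma$, the matrix $\tilde x$ is standard Gaussian, $\hat\kappa$ is centered with variance $O(k^{-4})$, and $\|HxH\|_F^2\sim\chi^2_{(k-1)^2}$. Only (G1) is affected by adding a constant. This proves the first assertion.

By Theorem 1 and conditioning on $A$, it suffices to treat $x_{ab}=\varphi(B_a,C_b,D_{ab})$, with $\varphi$ depending on $k$. Clipping $\varphi$ to $[-\log k,\log k]$ does not decrease the probability in question. We may also pass to a subsequence on which $Q(\mathcal G_k)$ is bounded away from zero. Below, $\tilde O$ hides powers of $\log k$.

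Write $x_{ab}=e_1(B_a)+e_2(C_b)+Z_{ab}$, where $\mathbb E[Z_{ab}|B_a]=\mathbb E[Z_{ab}|C_b]=0$. Define
$$v(B_1)=\mathbb E[Z_{11}^2|B_1],\qquad\Gamma(B_1,B_2)=\mathbb E[Z_{11}Z_{21}|B_1,B_2],$$
and define $v',\Gamma'$ in the same way for columns. Both $\Gamma$ and $\Gamma'$ integrate to zero in each argument. Put
$$\kappa=\mathbb E\Gamma^2=\mathbb E\Gamma'^2=\mathbb E[Z_{11}Z_{12}Z_{21}Z_{22}].$$

**Step 1: $\kappa\le k^{-5/4}$ for large $k$.** The array $\tilde x$ has the same form as $Z$, with pairs as its row and column variables. Its version of $\Gamma$ is half a signed sum of four orthogonal copies of $\Gamma$, so $\mathbb E\hat\kappa=\kappa$.

Let $\phi$ be the conditional mean of an entry of $\tilde x$ given its row and column variables, regarded as an integral operator. Its singular values satisfy $\sum s_i^4=\kappa$. Pairs of four-cycles sharing $p$ indices form a fraction $O(k^{-p})$ of all pairs. Their covariances are bounded as follows.

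- With no shared index, the cycles are independent.
- With one shared index, the covariance is at most $\mathbb E\psi^2$, where $\psi$ is the conditional mean of a cycle given the shared variable. For a row variable $B$, we have $\psi=\|\phi\,\phi(B,\cdot)\|_2^2=\tilde O(s_1^2)=\tilde O(\sqrt\kappa)$, and columns are symmetric. Since $\mathbb E\psi=\kappa$, the bound is $\tilde O(\kappa^{3/2})$.
- With two shared rows or two shared columns, the bound is the fourth moment of the corresponding kernel, which is $\tilde O(\kappa)$.
- With a shared row and a shared column, it is $\tilde O(\sum s_i^6)=\tilde O(\kappa)$.
- With at least three shared indices, it is $\tilde O(1)$.

Thus $\operatorname{Var}\hat\kappa=\tilde O(\kappa^{3/2}k^{-1}+\kappa k^{-2}+k^{-3})$. If $\kappa>k^{-5/4}$ along a subsequence, this is $o(\kappa^2)$. Then (G2) fails with probability tending to one, a contradiction.

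**Step 2: $\mathbb Ev^2,\ \mathbb Ev'^2\le1+o(1)$.** Given the row variables, row $a$ of $\tilde x$ has IID entries with second moment
$$\tfrac12\big(v(B_{2a})+v(B_{2a-1})\big)-\Gamma(B_{2a},B_{2a-1}).$$
By Hoeffding's inequality and (G3), these $\lfloor k/2\rfloor$ independent quantities are all at most $1+2k^{-1/4}$ with probability bounded away from zero. Each therefore exceeds that level with probability $O(1/k)$. Step 1 gives $Q(|\Gamma|>k^{-1/4})\le k^{-3/4}$. Hence $Q(v>1+3k^{-1/4})^2=O(k^{-3/4})$. Since $v=\tilde O(1)$, the claim follows. Columns are symmetric.

**Step 3: removing the row and column effects.** Given the row variables, $\zeta=Z\mathbf 1/\sqrt k$ is centered. Its covariance $\Sigma$ has diagonal entries $v(B_a)$ and off-diagonal entries $\Gamma(B_a,B_{a'})$, so
$$\mathbb E\|\Sigma\|\le\tilde O(1)+k\sqrt\kappa=O(k^{3/8}).\tag{8}$$
Projecting off $\mathbf 1$ and the vector $(e_1(B_a))_a$ gives $\|Hx\mathbf 1\|^2/k\ge\|\zeta\|^2-O_P(k^{3/8})$. Moreover,
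$$\|\zeta\|^2=\frac{\|Z\|_F^2}k+\sum_a\xi_a,\qquad\xi_a=\frac1k\sum_{b\ne b'}Z_{ab}Z_{ab'},$$
and $\|Z\|_F\ge\|HZH\|_F=\|HxH\|_F$. By (G4) and symmetry, $T_i\ge Y_i-o_P(1)$ on $\mathcal G_k$, where
$$Y_1=\frac1{\sqrt{2k}}\sum_a\xi_a,\qquad Y_2=\frac1{\sqrt{2k^3}}\sum_{a\ne a'}\langle Z_a,Z_{a'}\rangle$$
and $Z_a$ is row $a$ of $Z$. It remains to show that $w\cdot Y$ is asymptotically a centered Gaussian of variance at most one.

**Step 4: Gaussian replacement.** Given the column variables $C$, the pairs $(\xi_a,Z_a)$ are IID. Each $Z_a$ is centered, with covariance $\Sigma'$, the column analogue of $\Sigma$. The conditional mean $\mathbb E[\xi_1|C]=k^{-1}\sum_{b\ne b'}\Gamma'(C_b,C_{b'})$ has second moment at most $2\kappa$. Conditionally centering the $\xi_a$ thus changes $Y_1$ by $O_P(\sqrt{k\kappa})=o_P(1)$.

Replace the centered pairs one at a time by conditionally Gaussian pairs with the same covariance. This is Lindeberg's method for multilinear forms, as in Mossel et al. (2010). Since $w\cdot Y$ is affine in each pair, the error for a smooth test function is controlled by the third absolute moments of the linear parts.

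Conditioning on the row variables makes the columns independent, which gives
$$\mathbb E|\xi_1|^3=\tilde O(1),\qquad\mathbb E|\langle Z_1,Z_2\rangle|^3=\tilde O(k^{3/2}+k^3\kappa).$$
Gaussian replacement increases the third absolute moment of a linear form by at most a constant factor. Given $C$ and $Z_a$, the terms of $\sum_{a'\ne a}\langle Z_a,Z_{a'}\rangle$ are independent and centered. By the Marcinkiewicz–Zygmund inequality, the total error is
$$\tilde O\big(k\cdot k^{-3/2}+k\cdot k^{-9/2}\cdot k^{3/2}(k^{3/2}+k^3\kappa)\big)=\tilde O(k^{-1/2}+k\kappa)=o(1).$$

**Step 5: the limiting variance.** After replacement, and given $C$, the variable $Y_2$ is a centered quadratic form in standard Gaussians with matrix $(2k^3)^{-1/2}(\mathbf 1\mathbf 1^\top-\mathrm{Id})\otimes\Sigma'$. The operator norm of this matrix is $o_P(1)$ by the column version of (8). The variance of $Y_2$ is at most $\|\Sigma'\|_F^2/k=\mathbb Ev'^2+o_P(1)$.

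The variable $Y_1$ is a linear form of variance at most $\frac12\mathbb E[\xi_1^2|C]$. We have $\mathbb E\xi_1^2=2(1-1/k)\mathbb Ev^2$ and $\mathbb E\big[\mathbb E[\xi_1^2|C]^2\big]=\mathbb E[\xi_1^2\xi_2^2]$. Expand the last expectation over eight column indices, given $B_1,B_2$. Terms with an unrepeated index vanish, and those with at most three distinct indices contribute $\tilde O(1/k)$. Pairings within the two rows give $4v(B_1)^2v(B_2)^2+\tilde O(1/k)$. Every other pairing contains a factor $\Gamma^2$. Hence
$$\mathbb E[\xi_1^2\xi_2^2]=4(\mathbb Ev^2)^2+\tilde O(\kappa+1/k),$$
and so $\frac12\mathbb E[\xi_1^2|C]=\mathbb Ev^2+o_P(1)$.

Linear and centered quadratic Gaussian forms are uncorrelated. By Step 2, $w\cdot Y$ therefore has conditional variance at most $1+o_P(1)$. Diagonalizing the quadratic part, whose eigenvalues tend uniformly to zero, shows that $w\cdot Y$ is asymptotically normal. Since $\tau>0$, the bound $\Phi(-\tau)$ follows. ∎

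### C Estimates for SGD

We prove Proposition 8. Bounds in this appendix hold with probability tending to one, with positive constants $c_0,C_0$ that do not depend on $n$. The initial matrices have bounded operator norm. Induction over the steps shows that all weight matrices do, and that all forward and backward vectors have norm at most $C_0\sqrt n$. Each update $\frac an\delta h^\top$ thus has bounded Frobenius norm.

**The entrywise bound.** Process the examples one at a time, freezing the weights within a batch, and apply Proposition 2 to each layer. Call a query *fresh* if it is at distance at least $c_0\sqrt n$ from the span of the earlier queries on the same side of the same matrix. The inputs are fresh by assumption. We claim that all queries are.

Multiplying a fresh query by the current matrix or its transpose gives $p+\varsigma g$. Here $p$ and $\varsigma$ are known beforehand, $\|p\|\le C_0\sqrt n$ and $c_0\le\varsigma\le C_0$. The innovation $g$ is within $O_P(1)$ in norm of a standard Gaussian vector, by which we may replace it.

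The next query is obtained by applying $\sigma$, subtracting $\mathbf y$, or multiplying coordinatewise by known gates $\sigma'(z)$. At least half of the $|p_i|$ are bounded by a constant. So each forward pass opens a positive fraction of the gates. In all three cases, the next query has independent coordinates, a positive fraction of which have variance bounded below. Its expected squared distance from a known subspace of bounded dimension is therefore at least $c_0n$. That distance is a $C_0$-Lipschitz function of $g$, so it concentrates. This proves the claim.

It follows that the Gram–Schmidt vectors $\sqrt n\,u$ and $\sqrt n\,v$ are combinations of queries with bounded coefficients. The answer to a right query satisfies
$$\frac{Gw}{\sqrt n}=\sum g\,\frac{\langle v,w\rangle}{\sqrt n}+\sum\sqrt n\,u\,\frac{\langle g,w\rangle}{n}.$$
This is a bounded combination of innovations and earlier vectors. The same holds for left queries and for products with ${}_\tau W-{}_0W$.

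By induction, coordinate $i$ of every vector that occurs is at most $C_0(1+\sum_g|g_i|)$ in absolute value. All these vectors therefore have supremum norm $O(\sqrt{\log n})$ and $\ell^4$ norm $O(n^{1/4})$. Thus $\|{}_tW-{}_0W\|_\infty=O(\log n/n)$, and Hypothesis 4 holds.

**Small steps.** Let a superscript $0$ denote the value for the same example at the initial weights. For $|a|\le1$, every preactivation satisfies $\|z-z^0\|\le C_0|a|\sqrt n$. Given the previous layer, the coordinates of $z^0$ are IID Gaussians with variance bounded below.

A gate can change only if $|z_i^0|\le|a|^{1/2}$ or $|z_i-z_i^0|>|a|^{1/2}$. So at most $C_0|a|^{1/2}n$ gates change. The $\ell^4$ bound at $a=0$, Hölder's inequality and backward induction over the layers give $\|\delta-\delta^0\|\le C_0|a|^{1/8}\sqrt n$.

We have
$$1+\rho_1=\frac1{2n}\Big\|H\Big({}_0W\mathbf 1-\frac an\sum_s\|h_s\|_1\delta_s\Big)\Big\|^2,\tag{9}$$
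and ${}_0W\mathbf 1$ has IID $\mathcal N(0,2)$ coordinates. Hence
$$\rho_1=-\frac a{n^2}\sum_s\|h_s^0\|_1\langle\delta_s^0,{}_0W\mathbf 1\rangle+O(|a|^{9/8})+o_P(1).$$
At initialization, the law of large numbers gives $\|h\|_1^2/\|h\|^2=n/\pi+o_P(n)$ and $\langle f,f-\mathbf y\rangle=2\|\mathbf x\|^2+o_P(n)$. Substituting (1) proves (4).

**One example.** Every hidden activation vector has limiting mean $\sqrt{q/\pi}$ and mean square $q$. Split $W^{(l+1)}$ along $h^{(l)}$ and its orthogonal complement, as in (1). Up to an error of norm $o_P(\sqrt n)$,
$$\delta^{(l)}=2h^{(l)}+\sqrt{2/n}\,\|\delta^{(l+1)}\|\;\sigma'(z^{(l)})\odot g,$$
where $g$ is an independent standard Gaussian vector and $\odot$ is the coordinatewise product. Since $\|\delta^{(L)}\|^2/n\to3q$, the vector $\delta^{(l)}$ has limiting mean square $(4(L-l)+3)q$ and mean $2\sqrt{q/\pi}$. Expanding (9) gives $\bar\rho_1$.

For the columns, ${}_1W^\top\mathbf 1={}_0W^\top\mathbf 1-\frac an\langle\delta,\mathbf 1\rangle h$. The cross term vanishes in the limit, because $\langle{}_0W^\top\mathbf 1,h\rangle=\langle\mathbf 1,z^{(l)}\rangle=O_P(\sqrt n)$. Therefore $\bar\rho_2=\frac{a^2}2\cdot\frac{4q}\pi\cdot q\big(1-\frac1\pi\big)$, which completes (5). ∎
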